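# Train, Then Screen: The Optimal Use of Human Labels for Counting in a Fixed Image Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

DISCount estimates counts in a large image collection from a few images that are sampled with the help of a detector and screened by a person. Its authors asked whether this is the best use of human effort. We answer the minimax form of the question for any fixed collection in which one set of labels must serve every region. If the true counts are known to lie in an ellipsoid, as in a kernel model, then DISCount with a suitable detector and a trained control variate is optimal up to absolute constants among all adaptive procedures. This holds even against procedures that may ask for exact totals of whole regions. For a general convex model and $n$ labels, the loss is at most of order $\sqrt n$, and for a model of type $p$ it is at most of order $n^{1/p-1/2}$. These orders are sharp: there is a model in which no predictor can be trained, yet every region can be counted at rate $1/n$. Without any model, we show that every unbiased linear survey method is dominated in worst-region variance, on every ground truth, by a version of DISCount that uses a constant factor more labels.

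## 1 Introduction

Scientific studies often need object counts for many parts of an image collection, such as birds per week or damaged buildings per district. People can label only a small part of the collection. Perez, Maji and Sheldon [1] proposed DISCount, which samples images in proportion to a detector, has a person screen them, and returns unbiased estimates. Its multi-region version reuses one sample for all regions and can subtract a control variate.

The same labels could be spent in other ways. They could train a better model, follow a stratified or clustered design, or be chosen one at a time by an adaptive rule. The authors of [1] leave open which use is best. They also suggest that overfitting may help, since the collection is fixed. A variance formula for one estimator cannot settle these questions, which call for a lower bound against all procedures on the collection at hand.

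We give such a bound and match it. First, for every convex model of the true counts, we compare the best possible procedure with one that fits a linear predictor and then runs DISCount. The gap is controlled by one geometric parameter, which is bounded for all kernel models and is never more than $\sqrt{8n}$. Second, for kernel models and other models of type 2, we determine the optimal error: it is the total absolute error of the best linear approximation with about $n$ parameters, divided by $\sqrt n$. Third, we show that no unbiased linear design improves on DISCount by more than a constant. Fourth, we show that the first result is sharp, using an unbiased estimator that overfits a chain of random sub-collections.

These bounds hold at finite budgets. They contain no logarithms, and their constants do not depend on the size of the collection.

## 2 Related Work

DISCount builds on the covariate-based sampling of IS-Count [2], and active measurement [3] extends it by updating the detector during screening. In survey sampling, unequal-probability designs with regression adjustment or balancing are known to be optimal under superpopulation models with uncorrelated errors [4, 5]. We place no probabilistic structure on the counts.

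In numerical integration, approximation followed by Monte Carlo is optimal for classical smoothness classes, by bump-function arguments going back to Bakhvalov [6]. Blanchet et al. [7] study when this persists for moments of Sobolev functions. Hinrichs [8] uses a change of density to obtain the rate $n^{-1/2}$ for nonnegative kernels. Our lower bound applies to every convex model and uses the many regions in place of bump functions.

The closest general result is due to Krieg, Novak and Ullrich [9, 10]. For approximating a linear operator on a convex set from *arbitrary linear measurements*, they show that adaptivity and randomization gain at most a factor $27n$, or $O(\sqrt n)$ for Hilbert targets. They ask in [9] what happens with function values. Our proof of Claim 1 shares the outline of [10]: a ratio of maximal determinants in dimensions $2n$ and $n$, a uniform prior, and a volume bound for its slices. Here the upper bound must use single labels, and the lower bound must hold for the expected error of one region rather than the expected norm of an error vector. The new ingredients are a volume adapted to $\ell_1$, a stability inequality that turns its maximizer into a detector, and a short list of hard regions.

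We also use Lewis weights [11], spectral sparsification [12], Maurey's factorization argument [13] and the Kiefer–Wolfowitz argument from optimal design [14]. Least squares from a linear number of labels is known [15, 16]; we need a version that also tolerates errors small only in $\ell_1$. The estimator of Claim 4 combines CountSketch-style hashing [17] with multilevel Monte Carlo [18]. Related results beat the Monte Carlo rate for the unweighted integral on subspaces of the Wiener algebra [19], and bound correlations between CountSketch errors [20].

## 3 Trained DISCount

Let $\Omega$ be a set of $N$ units and let $f\in\mathbb R^\Omega$ be the true counts. Labeling $s$ reveals $f(s)$. A *region* is any $S\subseteq\Omega$, and its total is $F(S)=\sum_{s\in S}f(s)$. Define $G(S)$ and $H(S)$ from $g$ and $h$ in the same way. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

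**Training.** The first stage labels some units by any rule. It outputs a *detector* $g>0$ and a *control variate* $h$.

**Screening.** The second stage draws $s_1,\dots,s_m$ independently from $g/G(\Omega)$ and reports, for every region,
$$
\hat F(S)=H(S)+\frac{G(\Omega)}{m}\sum_{i:\,s_i\in S}\frac{f(s_i)-h(s_i)}{g(s_i)}. \tag{1}
$$

We call this *trained DISCount*. It is unbiased for every $f$ and $S$. It is the $k$-DISCount estimator with control variates from [1], with the number of samples in $S$ replaced by its expectation. Our upper bounds on the error also hold, up to a constant, with the original normalization (Appendix A.1).

## 4 Setup

### 4.1 Models

A *model* is a nonempty compact convex set $\mathcal F\subset\mathbb R^\Omega$ that contains $f$. It records what is known before labeling, including the images and any pretrained detector. We allow signed values, since adding a known constant makes any model nonnegative without changing the problem.

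A model has *type $p\in[1,2]$ with constant $T$* if $\mathcal F=f_*+K$, where $K=-K$ and the norm with unit ball $K$ satisfies
$$
\Big(\mathbb E\big\|\textstyle\sum_i\varepsilon_ix_i\big\|_K^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|_K^p\Big)^{1/p}
$$
for all finite sequences in the span of $K$. The $\varepsilon_i$ are independent uniform signs.

Every ellipsoid has type 2 with $T=1$. An example is $f=g_0(1+\phi)$, where $g_0$ is a pretrained detector and $\phi$ lies in a ball of any reproducing kernel Hilbert space on the images. Linear images of $\ell_p$ balls have type $p$ with $T=1$. Bounded monotone recalibrations of $g_0$ form a convex model that need not be symmetric.

### 4.2 Evaluation

A *procedure* requests $n$ labels and then reports an estimate for every region. It may be randomized, adaptive, nonlinear and biased, with all rules measurable. Define
$$
\mathrm{Err}_n(\mathcal F)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\ \max_{S\subseteq\Omega}\ \mathbb E|\hat F(S)-F(S)|.
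$$
Let $\mathrm{Err}^{\rm DIS}_n(\mathcal F)$ be the same infimum over trained DISCount with at most $n$ labels in the two stages together.

Call $\tau>0$ *admissible* for $(\mathcal F,n)$ if for all $x_1,\dots,x_{2n}\in\mathcal F-\mathcal F$ there is an $f_0$ such that
$$
\Pr\Big[f_0+\frac1{\tau\sqrt{2n}}\sum_{i=1}^{2n}a_ix_i\in\mathcal F\Big]\ge\frac12,\qquad a\sim\mathrm{Unif}([-1,1]^{2n}).
$$

## 5 Results

This section states the four results. All proofs are in the appendix.

**Training followed by screening is optimal up to one parameter.** In our main result the competing procedure may make *linear queries*, each of which returns any chosen linear functional of $f$. Labels and exact region totals are special cases.

**Claim 1.** *For every model $\mathcal F$ and $n\ge1$ there is a $\delta\ge0$ with the following properties.*

*(a) Some trained DISCount with a fixed detector and at most $9n$ non-adaptive labels satisfies $\mathbb E|\hat F(S)-F(S)|\le24\delta$ for all $f\in\mathcal F$ and all $S$.*

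*(b) There is a list of at most $8n+5$ regions such that every procedure with $n$ adaptive linear queries has worst-case expected error at least $10^{-6}\delta/\tau$ over $\mathcal F$ and this list. This holds for every admissible $\tau$, even if the procedure knows the list.*

*In particular,*
$$
\mathrm{Err}^{\rm DIS}_{9n}(\mathcal F)\le C\,\mathrm{Err}_n(\mathcal F)\cdot
\begin{cases}
1&\text{for ellipsoids},\\
T\,n^{1/p-1/2}&\text{for type $p$ with constant $T$},\\
\sqrt n&\text{for every model}.
\end{cases}
$$

The control variate is a least-squares fit in a subspace of dimension below $2n$. The detector is the vector of $\ell_1$ Lewis weights of that subspace, plus a small constant. The length of the list in (b) has the right order, since $n$ linear queries answer $n$ regions exactly.

**The optimal error is a width.** Let $\lambda_n(K)=\min_P\max_{x\in K}\|x-Px\|_1$, where $P$ ranges over linear maps of rank at most $n$.

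**Claim 2.** *Let $\mathcal F=f_*+K$ have type 2 with constant $T$. Then*
$$
\mathrm{Err}_n(\mathcal F)\ge\frac{\lambda_{2n}(K)}{CT\sqrt n}.
$$
*Conversely, some trained DISCount with at most $4n+4$ training labels and $m$ screening labels has standard deviation at most $8T\lambda_n(K)/\sqrt m$ for all $f\in\mathcal F$ and all $S$.*

Applying the second part at $2n$ shows that $CT^4n$ labels bring the standard deviation of DISCount down to $\mathrm{Err}_n(\mathcal F)$. For kernel models, unbiasedness on all ground truths, non-adaptive sampling and independent screening therefore cost only a constant factor together.

**Every unbiased linear design is dominated.** A *linear design* labels a random set of units drawn independently of $f$. It estimates each $F(S)$ by a linear combination of the labels, with random coefficients that do not depend on $f$. Examples include Horvitz–Thompson estimation under stratified, systematic, cluster, balanced and determinantal sampling. A fixed control variate $h_0$ is covered by replacing $f$ with $f-h_0$.

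**Claim 3.** *Suppose a linear design $\tilde F$ uses at most $n$ labels in expectation and is unbiased with finite variance for all $f$ and $S$. Then there is a single trained DISCount $\hat F$, with a fixed detector and at most $477n$ labels, such that*
$$
\max_S\operatorname{Var}\hat F(S)\le\max_S\operatorname{Var}\tilde F(S)\qquad\text{for every }f\in\mathbb R^\Omega .
$$

**Overfitting sub-collections can be quadratically cheaper.** Let $\Omega=\mathbb F_2^k$ and $\chi_j(s)=(-1)^{j\cdot s}$. The model $K_p=\{\sum_ja_j\chi_j:\|a\|_p\le1\}$ has type $p$ with constant 1. All functions in $K_1$ are bounded by 1.

**Claim 4.** *Let $n\ge10$ and $p\in[1,2]$.*

*(a) Some procedure with at most $n$ non-adaptive labels is unbiased for every $f\in\mathbb R^\Omega$ and has standard deviation at most $CNn^{-1/p}$ for all $f\in K_p$ and all $S$.*

*(b) If $k\ge n+2$, every predictor $h$ trained on $n$ adaptive labels has $\sup_{f\in K_p}\mathbb E\|f-h\|_1\ge N/2$. Moreover, $\mathrm{Err}_n^{\rm DIS}(K_p)\ge N/(6\sqrt n)$.*

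Taking $k=9n+2$ shows that the largest ratio $\mathrm{Err}^{\rm DIS}_{9n}/\mathrm{Err}_n$ is $\Theta(n^{1/p-1/2})$ over models of type $p$ with constant 1, and $\Theta(\sqrt n)$ over all models. For $K_1$ with large $k$, error $\epsilon N$ is attainable with $O(1/\epsilon)$ labels, while trained DISCount needs order $1/\epsilon^2$ however it is trained. The procedure in (a) fits predictors that are accurate only on small random sub-collections.

## 6 Discussion and Conclusion

When one set of labels must serve every region, a kernel model leaves only constant factors to gain over fitting a predictor and screening its residuals. General convex models allow a further gain of order $\sqrt n$, and no more. Claim 4 attains this gain by overfitting, which gives a precise form to the suggestion in [1].

The results have limits. Labels are exact, and accuracy is measured on the worst region, so a design tailored to a few regions may do better on those. The constants are large and not optimized. The detector in Claim 1 depends on the model and the budget and need not resemble the predicted counts. It is defined by a volume maximization for which we give no efficient algorithm.

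## References

1. G. Perez, S. Maji, D. Sheldon. DISCount: Counting in large image collections with detector-based importance sampling. arXiv:2306.03151, 2023.
2. C. Meng et al. IS-Count: Large-scale object counting from satellite images with covariate-based importance sampling. AAAI, 2022.
3. M. Hamilton, J. Lai, W. Zhao, S. Maji, D. Sheldon. Active measurement: Efficient estimation at scale. 2025.
4. V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 1965.
5. D. Nedyalkova, Y. Tillé. Optimal sampling and estimation strategies under the linear model. *Biometrika*, 2008.
6. N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959; translated in *J. Complexity*, 2015.
7. J. Blanchet, H. Chen, Y. Lu, L. Ying. When can regression-adjusted control variates help? arXiv:2305.16527, 2023.
8. A. Hinrichs. Optimal importance sampling for the approximation of integrals. *J. Complexity*, 2010.
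9. D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. *Forum Math. Sigma*, 2025; arXiv:2406.07108.
10. D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.
11. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
12. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
13. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
14. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
15. X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.
16. M. Dolbeault, A. Cohen. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity*, 2022.
17. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
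18. S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
19. J. Dick, T. Goda, K. Suzuki. Tractability results for integration in subspaces of the Wiener algebra. arXiv:2410.09060, 2024.
20. J. Bulanek, R. Kumar, R. Meka, J. Nelson, T. Sarlos. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.
21. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
22. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## A Derivations

We write $W=\operatorname{diag}(w)$, and $U_s$ for row $s$ of a matrix $U$, viewed as a column vector. We use four known facts.

- **Sparsification** [12]. If $v_i\in\mathbb R^d$ and $M=\sum_iv_iv_i^\top$, there are $\omega_i\ge0$, at most $4d$ of them nonzero, with $M\preceq\sum_i\omega_iv_iv_i^\top\preceq9M$.
- **Anti-concentration** [21, Lemma 5.5]. A nonconstant linear functional $X$ of a uniform point in a convex body is log-concave, so its density is at most $1/\operatorname{sd}(X)$. Hence $\mathbb E|X-c|\ge\operatorname{sd}(X)/4$ for all $c$.
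- **Khintchine's inequality.** $\mathbb E|\sum_i\varepsilon_ic_i|\ge|c|/\sqrt2$.
- **Minimax** [22]. For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.

### A.1 Screening and training

**Lemma 1.** *Let $0\le w\le g$ and $f-h=W^{1/2}z+u$. Then (1) satisfies*
$$
\mathbb E|\hat F(S)-F(S)|\le\sqrt{G(\Omega)/m}\,|z|+2\|u\|_1.
$$
*If $u=0$, its variance is at most $G(\Omega)|z|^2/m$.*

*Proof.* The error is linear in $f-h$. The part due to $z$ has mean zero and variance at most $(G(\Omega)/m)\sum_sw_sz_s^2/g(s)$. The total of $u$ over $S$ and its estimate each have expected absolute value at most $\|u\|_1$. ∎

For the normalization of [1], let $j$ be the number of samples in $S$, and report $H(S)$ if $j=0$. Given $j$, the part due to $z$ has mean square at most $G(S)|z|^2/\max(j,1)\le2G(S)|z|^2/(j+1)$. Since $\mathbb E[1/(j+1)]\le G(\Omega)/(mG(S))$, its bound only doubles. The bound for $u$ is unchanged.

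**Lemma 2.** *Let $w\ge0$, and let $U$ have $\ell$ orthonormal columns, with $U_s=0$ whenever $w_s=0$. Let $V$ be the range of $W^{1/2}U$. There is a random linear map $\Pi$ that reads at most $4(\ell+1)$ coordinates and has the following property. If $x=v+W^{1/2}z+u$ with $v\in V$, then $x-\Pi x=W^{1/2}z'+u$, where*

*(i) $\mathbb E|z'|^2\le18|z|^2$ if $u=0$;*

*(ii) $\mathbb E|z'|\le5|z|+10\|u\|_1$ if $|U_s|^2\le w_s$ for all $s$.*

*Proof.* Call $\omega\ge0$ *good* if it has at most $4(\ell+1)$ nonzero entries and $\Gamma=\sum_s\omega_sU_sU_s^\top\succeq I$. For any $c\ge0$, sparsifying the vectors $(U_s,\sqrt{c_s})$ gives a good $\omega$ with $\langle c,\omega\rangle\le9\|c\|_1$.

Some convex combination of good vectors therefore has all entries below 10. Otherwise a separating hyperplane would give a nonzero $c\ge0$ with $\langle c,\omega\rangle\ge10\|c\|_1$ for every good $\omega$. So there is a random good $\omega$ with $\mathbb E\omega_s\le10$ for all $s$.

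Define the weighted least-squares fit
$$
\Pi x=W^{1/2}U\Gamma^{-1}\sum_{s:\,w_s>0}\omega_sU_s\frac{x(s)}{\sqrt{w_s}} .
$$
It fixes $V$. With $D=\operatorname{diag}(\omega)$, the stated decomposition holds for
$$
z'=z-U\Gamma^{-1}U^\top Dz-U\Gamma^{-1}\sum_{s:\,w_s>0}\omega_sU_s\frac{u(s)}{\sqrt{w_s}}.
$$
We have $\|\Gamma^{-1}U^\top D^{1/2}\|_{\rm op}^2=\|\Gamma^{-1}\|_{\rm op}\le1$. The second term thus has norm at most $|D^{1/2}z|$, whose mean square is at most $10|z|^2$. Under the hypothesis of (ii), the third term has norm at most $\sum_s\omega_s|u(s)|$. Both conclusions follow, since $(1+\sqrt{10})^2<18$. ∎

### A.2 A volume adapted to $\ell_1$

For $A\in\mathbb R^{\Omega\times\ell}$ define
$$
\nu(A)^2=\inf_{w>0}\ e^{\|w\|_1}\det(A^\top W^{-1}A).
$$
As an infimum of continuous functions, $\nu$ is upper semicontinuous.

**Lemma 3.** *(i) $\nu(AM)=|\det M|\,\nu(A)$ for square $M$, and $\nu([A,A'])\le\nu(A)\nu(A')$.*

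*(ii) If $A$ has rank $\ell$, then $\nu(A)>0$ and $A=W^{1/2}UM$, where $M$ is invertible, $U^\top U=I$ and $|U_s|^2=w_s$. In particular $\|w\|_1=\ell$. For every $w'>0$,*
$$
e^{\|w'\|_1}\det(A^\top W'^{-1}A)\ge\nu(A)^2\exp\big(|\sqrt{w'}-\sqrt w|^2\big). \tag{2}
$$

*Proof.* The first identity is immediate. For the inequality in (i), take weights for $A$ and for $A'$ and use their sum for $[A,A']$. The determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks, and each of these decreases when the weights increase.

For (ii), set $w_s=0$ on the zero rows of $A$ and omit those rows from $W^{-1}$. By Cauchy–Binet,
$$
\det(A^\top W^{-1}A)=\sum_{J\subseteq\Omega,\ |J|=\ell}\det(A_J)^2\prod_{s\in J}w_s^{-1}.
$$
Every nonzero row belongs to some $J$ with $\det A_J\ne0$. The objective therefore tends to infinity if any remaining weight tends to $0$ or $\infty$, so it has a positive minimum at some $w$.

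Put $M=(A^\top W^{-1}A)^{1/2}$ and $U=W^{-1/2}AM^{-1}$, with zero rows where $A$ has them. Differentiating the logarithm of the objective in $\log w_s$ gives $w_s=|U_s|^2$.

Now draw $J$ with probability proportional to its term in the sum. The same derivative, computed from the sum, gives $\Pr[s\in J]=w_s$. By Jensen's inequality,
$$
\log\frac{\det(A^\top W'^{-1}A)}{\det(A^\top W^{-1}A)}=\log\mathbb E\prod_{s\in J}\frac{w_s}{w'_s}\ge\sum_sw_s\log\frac{w_s}{w_s'}\ge\sum_s\big(2w_s-2\sqrt{w_sw_s'}\big).
$$
Adding $\|w'\|_1-\|w\|_1$ proves (2). ∎

### A.3 Optimality for convex models

*Proof of Claim 1.* Fix $f_*\in\mathcal F$ and put $L=2n$. Training will always output $h=f_*+\Pi(f-f_*)$. If $\mathcal F-\mathcal F$ spans a space $V$ of dimension below $L$, Lemma 2 with $w\equiv1$ gives $h=f$, and we take $\delta=0$.

Otherwise, for $\ell\le L$ let $\nu_\ell>0$ be the maximum of $\nu(A)$ over matrices with $\ell$ columns in $\mathcal F-\mathcal F$. Set
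$$
\delta=(\nu_{2n}/\nu_n)^{1/n}.
$$

**Upper bound.** Some $\ell\in[n,2n)$ has $\nu_{\ell+1}\le\delta\nu_\ell$. Let $A$ attain $\nu_\ell$, let $V$ be its range, and take $w,U$ from Lemma 3. We show that every $x\in\mathcal F-\mathcal F$ has a decomposition
$$
x=v+W^{1/2}z+u,\qquad v\in V,\quad|z|\le\delta,\quad\|u\|_1\le\delta. \tag{3}
$$

Let $\delta'>\delta$, so that $\nu([A,x])<\delta'\nu(A)$. For any $w'>0$,
$$
\det([A,x]^\top W'^{-1}[A,x])=\det(A^\top W'^{-1}A)\,\min_{v\in V}|W'^{-1/2}(x-v)|^2 .
$$
By (2), there are then $w'>0$, $v\in V$ and $z$ such that
$$
x=v+W'^{1/2}z,\qquad|z|\le\delta'e^{-\eta^2/2},\qquad\eta=|\sqrt{w'}-\sqrt w|.
$$
Put $u=(W'^{1/2}-W^{1/2})z$. Cauchy–Schwarz gives $\|u\|_1\le\eta|z|\le\delta'$. Letting $\delta'\downarrow\delta$ and passing to a convergent subsequence proves (3).

Train by Lemma 2, using at most $4(\ell+1)\le8n$ labels. Screen $m=n$ units with $g=w+1/N$, for which $G(\Omega)=\ell+1\le2n$. By Lemmas 1 and 2(ii), the expected error is at most $15\sqrt2\,\delta+2\delta\le24\delta$. This proves (a).

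**The hard regions.** Now let $A=W^{1/2}UM$ attain $\nu_L$, with the factorization of Lemma 3. For $\gamma\sim\mathcal N(0,I_L)$, set $\sigma_s=1$ if $\langle U_s,\gamma\rangle>0$ and $\sigma_s=-1$ otherwise. Let $\zeta=U^\top W^{1/2}\sigma$. Then $|\zeta|^2\le\|w\|_1=L$. Because $|U_s|=\sqrt{w_s}$,
$$
\mathbb E\,\zeta\gamma^\top=\sqrt{2/\pi}\sum_sU_sU_s^\top=\sqrt{2/\pi}\,I.
$$
Cauchy–Schwarz gives $\mathbb E\,\zeta\zeta^\top\succeq(2/\pi)I$.

Sparsify the vectors $\sqrt{\Pr[\sigma]}\,(\zeta,1)$, indexed by the values of $\sigma$. The last coordinate shows that the reweighted probabilities sum to at most 9. Normalizing them gives a distribution on at most $4(L+1)$ sign vectors with
$$
|\zeta|\le\sqrt L,\qquad\mathbb E_\sigma\,\zeta\zeta^\top\succeq I/15. \tag{4}
$$
Our list consists of $\Omega$ and the corresponding regions $S_\sigma=\{s:\sigma_s=1\}$. Suppose a procedure has worst-case expected error $\epsilon$ on the list. Then $2\hat F(S_\sigma)-\hat F(\Omega)$ estimates $\langle\sigma,f\rangle$ with expected error at most $3\epsilon$.

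**The posterior.** Let $\tau$ be admissible and $\beta=1/(\tau\sqrt L)$. For some $f_0$, the convex set
$$
\mathcal A=\{a\in[-1,1]^L:f_0+\beta Aa\in\mathcal F\}
$$
has volume at least 1. Draw $a$ uniformly from $\mathcal A$ and set $f=f_0+\beta Aa$. It suffices to bound the average error for each fixed value of the procedure's random seed.

Each query is an affine functional of $a$. Orthonormalize the queries in order, replacing a redundant one by a new direction. The answers may then be taken to be $y_t=\langle e_t,a\rangle$, where $e_1,\dots,e_n$ are orthonormal and $e_t$ depends on $y_1,\dots,y_{t-1}$. Let the columns of $B_y\in\mathbb R^{L\times n}$ complete this basis, and put $b=B_y^\top a$.

Applying Fubini's theorem one coordinate at a time shows that $a\mapsto(y,b)$ preserves Lebesgue measure. Given $y$, the vector $b$ is therefore uniform on a convex slice $\mathcal A_y\subset\mathbb R^n$, and $y$ has density at most $\operatorname{vol}(\mathcal A_y)$.

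The vector $y$ lies in the ball of radius $\sqrt{2n}$ in $\mathbb R^n$, whose volume is at most $(4\pi e)^{n/2}\le6^n$. So $\operatorname{vol}(\mathcal A_y)\ge12^{-n}$ with probability at least $1/2$. Fix such a $y$, and let $\Sigma_y$ be the conditional covariance of $b$. Since a Gaussian maximizes entropy for a given covariance,
$$
(\det\Sigma_y)^{1/2}\ge(2\pi e)^{-n/2}\,12^{-n}\ge50^{-n}. \tag{5}
$$

**The unobserved directions have large volume.** By Cauchy–Binet, the squares of the maximal minors of $B_y$ sum to 1. There are at most $4^n$ of them. Hence some matrix $E$ whose $n$ columns are standard basis vectors has $|\det[E,B_y]|\ge2^{-n}$. The columns of $AE$ lie in $\mathcal F-\mathcal F$, so Lemma 3(i) gives
$$
2^{-n}\nu_{2n}\le\nu([AE,AB_y])\le\nu_n\,\nu(AB_y)\le\nu_n\,e^{n}\det(B_y^\top M^\top MB_y)^{1/2}.
$$
The last step inserts the weights $w$ in the definition of $\nu$, as a limit on zero rows.

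Let $Y=\Sigma_y^{1/2}B_y^\top M^\top$ have singular values $\kappa_1\ge\dots\ge\kappa_n$. Combining the last display with (5),
$$
(\kappa_1\cdots\kappa_n)^{1/n}\ge\frac{\delta}{100e}. \tag{6}
$$

**Lower bound.** We have $\langle\sigma,f\rangle=\langle\sigma,f_0\rangle+\beta\zeta^\top Ma$, so its conditional standard deviation is $\beta|Y\zeta|$. Let $P_j$ project onto the top $j$ right singular vectors of $Y$. By (4),
$$
\mathbb E_\sigma|Y\zeta|\ge\kappa_j\,\mathbb E_\sigma|P_j\zeta|\ge\frac{\kappa_j}{\sqrt L}\,\mathbb E_\sigma|P_j\zeta|^2\ge\frac{j\kappa_j}{15\sqrt L}.
$$
Take the geometric mean over $j\le n$. Using (6) and $(n!)^{1/n}\ge n/e$, we get $\mathbb E_\sigma|Y\zeta|\ge n\delta/(1500e^2\sqrt L)$.

The estimates are functions of $y$. Anti-concentration, averaged over $\sigma$ and $y$, therefore gives
$$
3\epsilon\ge\frac12\cdot\frac\beta4\cdot\frac{n\delta}{1500e^2\sqrt L}=\frac{\delta}{24000e^2\,\tau}.
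$$
This proves (b).

**Admissible values.** For any model, write $x_i=f_i-f_i'$ with $f_i,f_i'\in\mathcal F$, and take $f_0=\sum_i(f_i+f_i')/(2L)$. Then $f_0+\sum_ia_ix_i/(2L)$ is a convex combination of the $f_i$ and $f_i'$. So $\tau=2\sqrt L$ is admissible.

For type $p$, take $f_0$ to be the center of the model. Since $\|x_i\|_K\le2$ and the $a_i$ are symmetric, $\mathbb E\|\sum_ia_ix_i\|_K\le2TL^{1/p}$. By Markov's inequality, $\tau=4TL^{1/p-1/2}$ is admissible. ∎

### A.4 The width formula

*Proof of Claim 2.* If $\delta=0$ in Claim 1, then $\lambda_{2n}(K)=0$. Otherwise take $w,U$ as in (3) and define
$$
Px=W^{1/2}U\sum_{s:\,w_s>0}U_s\frac{x(s)}{\sqrt{w_s}}.
$$
This map has rank below $2n$ and fixes $V$. For $x\in K$, (3) gives $x-Px=W^{1/2}z'+u$ with $|z'|\le|z|+\|u\|_1\le2\delta$. Hence $\|x-Px\|_1\le2\sqrt{2n}\,\delta+\delta\le4\sqrt n\,\delta$. Claim 1(b) with $\tau=4T$ gives the lower bound.

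For the converse, let $P$ attain $\lambda=\lambda_n(K)$. Take $x_i\in K$ and probabilities $\alpha_i$, and put $r_i=x_i-Px_i$. Khintchine's inequality and type 2 give
$$
\sum_s\Big(\sum_i\alpha_ir_i(s)^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big\|\sum_i\varepsilon_i\sqrt{\alpha_i}\,r_i\Big\|_1\le\sqrt2\,T\lambda .
$$
For $c\ge0$, the infimum of $\sum_sc_s/g(s)$ over positive probability vectors $g$ is $(\sum_s\sqrt{c_s})^2$. Apply the minimax theorem with $c$ in the convex hull of the squared residual vectors. It gives one such $g$ with
$$
\sum_s\frac{(x-Px)(s)^2}{g(s)}\le3T^2\lambda^2\qquad\text{for all }x\in K.
$$
Use Lemmas 2(i) and 1 with $w=g$ and $V$ the range of $P$. The variance is at most $54T^2\lambda^2/m$. ∎

### A.5 Linear designs

*Proof of Claim 3.* The function $\rho(f)=\max_S\operatorname{sd}\tilde F(S)$ is a seminorm. Let $V_0$ be its kernel. Almost surely the design is exact on a basis of $V_0$, so its labels determine every element of $V_0$. Hence $\dim V_0\le n$.

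Let $K$ consist of the $f$ with $\rho(f)\le1$ whose orthogonal projection onto $V_0$ has norm at most 1. It is a compact neighborhood of 0, and $K+V_0=\{\rho\le1\}$.

**The detector.** For $w>0$ and $\Sigma\in\operatorname{conv}\{nff^\top:f\in K\}$, let
$$
\Psi(w,\Sigma)=\log\det(I+W^{-1}\Sigma)+\|w\|_1 .
$$
This is concave in $\Sigma$. Expanding the determinant in principal minors shows that it is convex in $\log w$. It is also coercive in $\log w$ whenever $\Sigma$ has positive diagonal, and such a $\Sigma$ is available. The minimax theorem therefore gives a saddle point $(w,\Sigma)$.

Put $\Lambda=I-(I+W^{-1/2}\Sigma W^{-1/2})^{-1}$ and $d=\operatorname{tr}\Lambda$. Then $0\preceq\Lambda\preceq I$ and $W^{1/2}\Lambda W^{1/2}\preceq\Sigma$. The first-order conditions in $w$ and $\Sigma$ are
$$
\Lambda_{ss}=w_s,\qquad n\,f^\top W^{-1/2}(I-\Lambda)W^{-1/2}f\le d\quad(f\in K). \tag{7}
$$

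**A bound on $d$.** Let $\sigma=\operatorname{sign}(\Lambda^{1/2}\gamma)$, where $\gamma\sim\mathcal N(0,I_N)$ is independent of the design. By (7), $\mathbb E\,\sigma\gamma^\top=\sqrt{2/\pi}\,W^{-1/2}\Lambda^{1/2}$.

Write $\tilde F(S_\sigma)-\tilde F(\Omega\setminus S_\sigma)=\langle c_\sigma,f\rangle$. The vector $c_\sigma$ is supported on the labeled set. Over the randomness of the design, it has mean $\sigma$, and $\mathbb E\langle c_\sigma-\sigma,f\rangle^2\le4$ for $f\in K$. Define
$$
X=\sqrt{\pi/2}\;\Lambda^{1/2}W^{1/2}\,\mathbb E_\gamma[c_\sigma\gamma^\top].
$$
Its rank is at most the number of labels, and $\mathbb EX=\Lambda$. The coordinates of $\gamma$ are orthonormal random variables, so Bessel's inequality gives
$$
\mathbb E\|X-\Lambda\|_F^2\le\frac\pi2\,\mathbb E\,(c_\sigma-\sigma)^\top\Sigma(c_\sigma-\sigma)\le2\pi n.
$$
Now use $\operatorname{tr}X\le\sqrt{\operatorname{rank}X}\,\|X\|_F$, Cauchy–Schwarz and $\operatorname{tr}\Lambda^2\le d$:
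$$
d^2\le n\,\mathbb E\|X\|_F^2\le n(d+2\pi n).
$$
It follows that $d\le3.5n$.

**The estimator.** The eigenvectors of $\Lambda$ with eigenvalue above $1/2$ span a space $V_1$ of dimension at most $7n$. Put $V=W^{1/2}V_1+V_0$, so $\dim V\le8n$. By (7) and homogeneity, every $f\in\mathbb R^\Omega$ equals $v+W^{1/2}z$ with $v\in V$ and $|z|^2\le7\rho(f)^2$.

Train by Lemma 2 with at most $36n$ labels. Screen with $g=w$, for which $G(\Omega)=d$. The variance is at most $18\cdot7\cdot3.5\,n\rho(f)^2/m$, which equals $\rho(f)^2$ for $m=441n$. ∎

### A.6 Counting without a global predictor

*Proof of Claim 4(a).* Let $Q=2^b$ be the largest power of two with $10Q\le n$. Put $\Omega_i=\mathbb F_2^{b+2i}$ for $0\le i\le b$, and $\Omega_{b+1}=\Omega$. Draw independent uniformly random affine maps $\iota_i:\Omega_i\to\Omega_{i+1}$. Define $f_{b+1}=f$ and $f_i=f_{i+1}\circ\iota_i$. Pull back the indicator of $S$ in the same way to obtain $\theta_i$. Each value of $f_i$ costs one label.

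For $\phi=\sum_ja_j\chi_j$, write $[\phi]_p=\|a\|_p$. Under a random affine map $t\mapsto x_0+At$, the pullback of $\phi$ has coefficients
$$
a'_{j'}=\sum_{j:\,A^\top j=j'}a_j\chi_j(x_0).
$$
Given $A$, orthogonality of characters and Minkowski's inequality in $L_{2/p}$ yield
$$
\big(\mathbb E\|a'\|_p^2\big)^{p/2}\le\sum_{j'}\Big(\sum_{j:\,A^\top j=j'}a_j^2\Big)^{p/2}\le\|a\|_p^p .
$$
Hence $\mathbb E[f_i]_p^2\le[f]_p^2$ for every $i$.

For $1\le i\le b$, fit $h_i$ to $f_i$ by Lemma 4 below, using fresh randomness, $B=Q2^{-i}$ and $R=2i+1$. The lemma applies because $|\Omega_i|/B=8^i\le4^R$. Set $h_{b+1}=0$ and label all of $\Omega_0$. The number of labels is at most $Q+\sum_{i\ge1}(4i+1)2^{-i}Q=10Q$.

Let $\mu_i$ denote the mean over $\Omega_i$, and let $\Delta_i\phi=\mu_i\phi-\mu_{i-1}(\phi\circ\iota_{i-1})$. Report
$$
\hat F(S)=N\Big(\mu_0(\theta_0f_0)+\sum_{i=1}^{b}\Delta_i(\theta_ih_i)\Big).
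$$
Telescoping gives
$$
\frac{F(S)-\hat F(S)}N=\sum_{i=1}^{b+1}\Delta_i\big(\theta_i(f_i-h_i)\big).
$$

Reveal the randomness in the order $\iota_b,h_b,\iota_{b-1},\dots,h_1,\iota_0$. The values of a random affine map are uniform and pairwise independent. The terms are therefore martingale differences, and term $i$ has conditional variance at most $\mu_i((f_i-h_i)^2)/|\Omega_{i-1}|$. So the estimator is unbiased, and
$$
\frac{\operatorname{Var}\hat F(S)}{N^2}\le[f]_p^2\Big(Q^{-3}+C\sum_{i=1}^b\frac{(Q2^{-i})^{1-2/p}}{Q4^{i-1}}\Big)\le(1+4C)\,Q^{-2/p}[f]_p^2 .
$$
Since $Q>n/20$, this proves (a). ∎

**Lemma 4.** *Let $B$ be a power of two, $R\ge3$ an integer, and $B\le2^r\le B4^R$. From $(2R-1)B$ non-adaptive values of any $\phi:\mathbb F_2^r\to\mathbb R$ one can compute $h$ such that the expected mean of $(\phi-h)^2$ is at most $CB^{1-2/p}[\phi]_p^2$.*

*Proof.* The method is homogeneous, so let the coefficients of $\phi$ satisfy $\|a\|_p=1$. Draw a random affine map $t\mapsto x_0+At$ from $\mathbb F_2^{\log_2B}$, and estimate each $a_j$ by the mean of $\phi\chi_j$ over its $B$ values. The error is
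$$
\sum_{j'\ne j:\ A^\top(j+j')=0}a_{j'}\chi_{j+j'}(x_0).
$$
Given $A$, its $p$th absolute moment is at most the sum of $|a_{j'}|^p$ over the indices that appear. Each $j'\neq j$ appears with probability $1/B$, so the unconditional moment is at most $1/B$.

Let $\hat a_j$ be the median of $2R-1$ independent repetitions. Put $\xi=\hat a-a$ and $t_0=(16/B)^{1/p}$. For $t\ge t_0$,
$$
\Pr[|\xi_j|>t]\le\Big(\frac4{Bt^p}\Big)^R\le4^{-R}(t_0/t)^3 .
$$
Integration gives $\mathbb E(\xi_j^2-t_0^2)_+\le2\cdot4^{-R}t_0^2$. There are at most $B4^R$ indices, so $\mathbb E\max_{|J|\le B}|\xi_J|^2\le3Bt_0^2$.

Let $J$ and $J_*$ index the $B$ entries of largest magnitude in $\hat a$ and in $a$, and set $h=\sum_{j\in J}\hat a_j\chi_j$. Since $|\hat a_{J_*\setminus J}|\le|\hat a_{J\setminus J_*}|$, the triangle inequality gives
$$
|a-\hat a_J|\le2|a_{J_*^c}|+3\max_{|J'|\le B}|\xi_{J'}|.
$$
Entries of $a$ outside $J_*$ have magnitude at most $B^{-1/p}$, so $|a_{J_*^c}|^2\le B^{1-2/p}$. Parseval's identity finishes the proof. ∎

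*Proof of Claim 4(b).* Let $f=\chi_j$ with $j$ uniform, and condition on the seed and the training labels. The labeled units span a subspace $Z$ with $|Z|\le2^n$, and $j$ is uniform on a coset of $Z^\perp$. For $s\notin Z$, the value $f(s)$ is therefore a uniform sign. Any function $h'$ computed from the training stage satisfies
$$
\mathbb E\|f-h'\|_1\ge N-2^n. \tag{8}
$$
This proves the first assertion.

For the second, take $S=\Omega$, $q=g/G(\Omega)$ and
$$
Y_i=\frac{f(s_i)-h(s_i)}{q(s_i)}-F(\Omega)+H(\Omega).
$$
Given $f$ and the training stage, the $Y_i$ are independent, identically distributed and centered, and the error of (1) is their mean. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$
\mathbb E\Big|\frac1m\sum_iY_i\Big|\ge\frac{\mathbb E(\sum_iY_i^2)^{1/2}}{2\sqrt2\,m}\ge\frac{\mathbb E|Y_1|}{2\sqrt{2m}} .
$$
With $h'=h-H(\Omega)q$, we have
$$
\mathbb E|Y_1|=\|f-h'-F(\Omega)q\|_1\ge\|f-h'\|_1-|F(\Omega)|.
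$$
The average of $|F(\Omega)|$ over $j$ is 1. By (8), the average error is at least
$$
\frac{N-2^n-1}{2\sqrt{2n}}\ge\frac N{6\sqrt n}.\qquad∎
$$
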